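\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\one{\mathds{1}}
\newcommand\relu{\sigma_{\mathrm{r}}}
\newcommand\floor[1]{\lfloor #1 \rfloor}
\newcommand\ceil[1]{\lceil #1 \rceil}

\title{One-layer transformers that compute parity\\ with a sublinear head--width product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note constructs self-attention layers with $h$ heads, post-processed by ReLU networks of width $m$ and any constant depth $\ell$, that compute the parity of $n$ bits with margin $1/n$ and have $hm^\ell \leq n/(\log n)^{\Omega(\ell)}$.
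  This matches the known lower bound $n/(\log n)^{O(\ell)}$ up to the constant in the exponent, so the logarithmic loss in that bound cannot be removed.
  The reason is that ReLU networks gain superlinearly from additional heads: for $n$ large relative to $h$, one hidden layer of width $O(n/h^{3/2})$ suffices.
\end{abstract}

\section{Introduction}

\citet{hsu2026} proved two quantitative forms of the theorem of \citet{ksw2026} that one-layer transformers of fixed size cannot compute parity.
If $h$ attention heads are followed by a rational function of degree $p$, then parity on $n$ bits requires $hp \geq n/4$.
If they are followed by a normalized ReLU network of width $m$ and depth $\ell$, and the margin is $\gamma$, then it requires
\begin{equation} \label{eq:hsu}
  h m^\ell \ln(2\ell/\gamma)^{2\ell} = \Omega_\ell(n) .
\end{equation}

The first bound is well understood.
Parity takes exactly $n$ heads with a linear read-out \citep{rst2026,vdrs2026}, and \citet{hsuxu2026} showed that $hp \geq n$ is the exact condition for a polynomial read-out.
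(These works use a fixed query.)
The logarithms in \eqref{eq:hsu} enter only when the network is replaced by a rational approximation, so they look like an artifact of the proof.
The two familiar constructions, $n$ heads with no hidden layer and one head with a sawtooth network \citep{telgarsky2016}, both suggest that the true bound is $hm^\ell = \Omega_\ell(n)$.

This note shows that it is not, at any depth.
Theorem~\ref{thm:heads} computes parity on
\begin{equation*}
  n = \Omega_\ell\bigl( h^{1+\ceil{\ell/3}/2} \, m^\ell \bigr)
\end{equation*}
bits whenever $m$ is large enough in terms of $h$.
For one hidden layer this reads $n = \Omega(h^{3/2}m)$, although the transformer has only $O(hm)$ parameters, and it gives $hm = O(n/\sqrt{\log n})$.
Theorem~\ref{thm:margin} controls the margin.
It shows that the exponent $2\ell$ in \eqref{eq:hsu} cannot be lowered below $\ell/28$, even when $\gamma = 1/n$.
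It follows that the rational approximation theorem of \citet{telgarsky2017}, on which \eqref{eq:hsu} rests, also needs a power of the logarithm that is linear in the depth.

\section{Definitions}

The model is that of \citet{hsu2026}.

\begin{definition}
  A \emph{self-attention head} is a map $A \colon \{0,1\}^n \to \R^d$ given by
  \begin{equation*}
    A(x) = \frac{\sum_{i=1}^n \exp(\langle \mathsf{Q}(x_n), \mathsf{K}_i(x_i) \rangle) \, \mathsf{V}_i(x_i)}{\sum_{i=1}^n \exp(\langle \mathsf{Q}(x_n), \mathsf{K}_i(x_i) \rangle)} ,
  \end{equation*}
  where $\mathsf{Q}$ and $\mathsf{K}_i$ send bits to an inner product space and $\mathsf{V}_i$ sends bits to $\R^d$.
  The head is \emph{position-independent} if $\mathsf{K}_i$ and $\mathsf{V}_i$ do not depend on $i$.
\end{definition}

\begin{definition}
  Write $\relu(t) = \max\{0,t\}$.
  A \emph{ReLU network of width $m$ and depth $\ell$} has $\ell$ hidden layers of at most $m$ gates each.
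  A gate applies $\relu$ to an affine function $a^\top z + b$ of the preceding layer, and the output is an affine function of the last layer.
  The network is \emph{normalized} if all of these affine functions have $\|a\|_1 + |b| \leq 1$.
\end{definition}

\begin{definition}
  An \emph{$(h,m,\ell)$-transformer} is a function $T(x) = u(A_1(x) + \dots + A_h(x))$, where the $A_i$ are heads whose sum always lies in $[-1,1]^d$, and $u$ is a normalized ReLU network of width $m$ and depth $\ell$.
  It \emph{computes parity with margin $\gamma>0$} if, for some $\tau$, we have $T(x) \geq \tau + \gamma$ on inputs of odd weight and $T(x) \leq \tau - \gamma$ on inputs of even weight.
\end{definition}

We do not count the output as a layer.
This is the stronger reading of \eqref{eq:hsu}, and its proof covers it: each gate is replaced by a rational function of degree $p_0 = O(\ln(2\ell/\gamma)^2)$ \citep[Lemma~1.3]{telgarsky2017}, and each hidden layer then multiplies the degree of an affine combination by at most $mp_0$.

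Throughout, $s = x_1 + \dots + x_n$, and $[s]_N \in \{0,\dots,N-1\}$ is the remainder of $s$ modulo $N$.
Constants in $O(\cdot)$ are universal, and constants in $O_\ell(\cdot)$ depend only on $\ell$.

\section{Construction}
\label{sec:construction}

\begin{theorem} \label{thm:heads}
  For some universal constant $C$, let $h \geq C$, $\ell \geq 1$ and $m \geq 2^{Ch^{5/2}}$; if $\ell=1$, it is enough that $m \geq 2^{Ch}$.
  If
  \begin{equation*}
    n \leq h^{1+\ceil{\ell/3}/2} \, (m/C)^\ell ,
  \end{equation*}
  then an $(h,m,\ell)$-transformer with position-independent heads computes parity on $n$ bits with positive margin.
\end{theorem}

The heads give the network every polynomial of degree $h$ in $s$.
A few gates can switch such a polynomial on in about $h$ separate windows, so $m$ gates can serve about $hm$ windows.
A single polynomial has only enough zeros for $O(1)$ sign changes per window on average.
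We therefore switch on two at a time and output their difference.
The polynomials are placed at the vertices of a Boolean cube, the windows correspond to its edges, and the difference along every edge changes sign about $\sqrt{h}$ times in its window (Lemma~\ref{lem:cube}).
In deeper networks, this gain can be collected again every three layers (Lemma~\ref{lem:three}).

We begin with the heads.
The following partial fraction argument is known in essence \citep{hsuxu2026,vdrs2026}.

\begin{lemma} \label{lem:heads}
  For every polynomial map $f \colon \R \to \R^d$ of degree at most $h$, there are $h$ position-independent heads whose sum is $f(s)/Z(s)$, where $1 \leq Z(s) \leq 3$ for $0 \leq s \leq n$.
\end{lemma}

\begin{proof}
  Put $t = s/n$, $b_i = i/h^2$ and $Z = \prod_{i=1}^h (1+b_i t) \in [1,e]$.
  A head with score $0$ on zeros and $\ln(1+b_i)$ on ones outputs
  \begin{equation*}
    \frac{(1-t)\mathsf{V}(0) + t(1+b_i)\mathsf{V}(1)}{1+b_i t} ,
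  \end{equation*}
  and the numerator can be any affine function of $t$.
  The $b_i$ are distinct, so $f/Z$ is a sum of $h$ such terms.
\end{proof}

From now on, $\nu \geq 2$ and $K$ are powers of two, and
\begin{equation*}
  \mu = 16\nu , \qquad D = 16\mu^2 .
\end{equation*}
The network will have width $O(K)$, use polynomials of degree $D$, and gain factors of $\nu$.
An integer $\Delta$ is \emph{admissible} if $D/2 \leq \Delta \leq \frac14 \log_2 K$.
A number is \emph{moderate} if its absolute value is at most $K^{O_\ell(D)}$.
(Moderateness matters only for the margin in Section~\ref{sec:margin}.)

The degree-$\mu$ Taylor polynomial of $\cos(\pi\nu v)$ has error at most $(e\pi/16)^\mu \leq 2^{-14\nu}$ on $[0,1]$.
Let $P$ be this polynomial times $1-2^{-14\nu}$.
Then
\begin{equation} \label{eq:P}
  |P(v)| < 1 \quad\text{and}\quad |P(v) - \cos(\pi\nu v)| \leq 4^{-\nu} \qquad \text{for } v \in [0,1] ,
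\end{equation}
and the absolute values of the coefficients of $P$ sum to at most $e^{\pi\nu} \leq 2^\mu$.

Index the coordinates of $\omega \in \{0,1\}^\Delta$ by $0,\dots,\Delta-1$, and let
\begin{equation*}
  a_j(\omega) = \sum_{i<j} 2^i \omega_i + \sum_{i>j} 2^{i-1} \omega_i .
\end{equation*}
Thus $a_j$ numbers the edges of the cube in direction $j$ by $0,\dots,2^{\Delta-1}-1$.
The point of the next lemma is that each vertex has $\Delta$ edges to serve, while the degree does not depend on $\Delta$.

\begin{lemma} \label{lem:cube}
  Let $\Delta$ be admissible.
  There are polynomials $q_\omega$, for $\omega \in \{0,1\}^\Delta$, of degree at most $D$ and with moderate coefficients, with the following property.
  If $\omega$ and $\omega'$ differ only in coordinate $j$, and $\omega_j = 1$, then
  \begin{equation*}
    \bigl| (q_\omega - q_{\omega'})(jK + a_j(\omega) + v) - P(v) \bigr| \leq K^{-2} \qquad \text{for all } v \in [0,1] .
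  \end{equation*}
  The same holds for trigonometric polynomials of period $\Delta K$, with error $1/4$ in place of $K^{-2}$.
\end{lemma}

The proof uses the fact that a monomial of low degree in many digits involves few of them.
The same fact underlies simultaneous-message protocols such as those of \citet{bgkl2003}.

\begin{proof}
  Let $y_j(z) = z - jK$ and $\omega^U = \prod_{i \in U} \omega_i$.
  Since $a_j$ is linear and $P$ has degree at most $\mu$, there is a multilinear expansion
  \begin{equation} \label{eq:expand}
    \omega_j \, P\bigl( y_j(z) - a_j(\omega) \bigr) = \sum_{U \ni j, \; |U| \leq \mu+1} \omega^U p_{j,U}(z) \qquad (\omega \in \{0,1\}^\Delta) .
  \end{equation}
  By M\"obius inversion, $p_{j,U}(z)$ is a signed sum of at most $2^\mu$ terms $P(y_j(z) - a)$ with $0 \leq a < 2^{\Delta-1}$.

  For each $U$, we glue the at most $\mu+1$ polynomials $p_{j,U}$ into one.
  Let $k = 4\mu+6$, and take the Lagrange polynomials and the standard amplification polynomial
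  \begin{equation*}
    L_{j,U}(z) = \prod_{i \in U \setminus \{j\}} \frac{z - iK}{(j-i)K} ,
    \qquad
    B(t) = \sum_{i=k}^{2k-1} \binom{2k-1}{i} t^i (1-t)^{2k-1-i} .
  \end{equation*}
  We have $B(t) + B(1-t) = 1$, and $|B(t)| \leq (8|t|)^k$ for $|t| \leq 1$.
  Define
  \begin{equation*}
    q_\omega(z) = \sum_{1 \leq |U| \leq \mu+1} \omega^U \sum_{i \in U} B\bigl( L_{i,U}(z) \bigr) \, p_{i,U}(z) .
  \end{equation*}
  Its degree is at most $(2k-1)\mu + \mu = 8\mu^2 + 12\mu \leq D$.
  Its coefficients are moderate, because the sum of the absolute values of the coefficients is submultiplicative and is $K^{O(1)}$ for each degree-one factor.

  Let $z = jK + a_j(\omega) + v$, so that $0 \leq z - jK \leq 2^\Delta$ and $z \in [0,\Delta K]$.
  The terms with $j \notin U$ cancel in $q_\omega - q_{\omega'}$, and those with $j \in U$ are absent from $q_{\omega'}$.
  So \eqref{eq:expand} gives
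  \begin{equation} \label{eq:error}
    (q_\omega - q_{\omega'})(z) - P\bigl( y_j(z) - a_j(\omega) \bigr)
    = \sum_{U \ni j, \; |U| \leq \mu+1} \omega^U \sum_{i \in U} \bigl( B(L_{i,U}(z)) - \delta_{ij} \bigr) \, p_{i,U}(z) ,
  \end{equation}
  where $\delta_{ij}$ is the Kronecker delta.
  For $i,j \in U$ we have $L_{i,U}(jK) = \delta_{ij}$.
  On $[0,\Delta K]$, each of the at most $\mu$ factors of $L_{i,U}$ is bounded by $\Delta^2$ and has derivative bounded by $\Delta^2/K$.
  Hence
  \begin{equation*}
    |L_{i,U}(z) - \delta_{ij}| \leq \mu \Delta^{2\mu} 2^\Delta / K \leq K^{-1/2}/8 .
  \end{equation*}
  The last step uses $K \geq 2^{4\Delta}$ and $8\mu\Delta^{2\mu} \leq \Delta^{\sqrt\Delta} \leq 2^\Delta$, which holds because $\Delta \geq 8\mu^2$.
  It follows that $|B(L_{i,U}(z)) - \delta_{ij}| \leq K^{-2\mu-3}$.
  Also $|y_i(z)| \leq \Delta K$, so $|p_{i,U}(z)| \leq 4^\mu (2\Delta K)^\mu \leq K^{2\mu}$.
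  There are at most $\Delta 2^\Delta \leq K$ pairs $(i,U)$, so \eqref{eq:error} is at most $K^{-2}$ in absolute value.
  Since $y_j(z) - a_j(\omega) = v$, this proves the first claim.

  For the second claim, replace $y_j(z)$ and the factors of $L_{j,U}$ by
  \begin{equation*}
    \frac{\Delta K}{2\pi} \sin\frac{2\pi(z-jK)}{\Delta K}
    \qquad\text{and}\qquad
    \frac{\sin^2\bigl( \pi(z-iK)/(\Delta K) \bigr)}{\sin^2\bigl( \pi(j-i)/\Delta \bigr)} ,
  \end{equation*}
  respectively.
  These are trigonometric polynomials of degree one.
  They obey the bounds used above, since $|\sin(\pi(j-i)/\Delta)| \geq 2/\Delta$.
  So \eqref{eq:error} is again at most $K^{-2}$ in absolute value.
  Now $|\sin t - t| \leq |t|^3/6$ shows that $y_j(z) - a_j(\omega)$ is within $8^\Delta/K^2 \leq 1/K$ of $v$.
  As $|P'| \leq \mu 4^\mu \leq K/8$ on $[-2,2]$, the total error is at most $K^{-2} + 1/8 \leq 1/4$.
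\end{proof}

We now build a network without biases, one layer at a time.
Its inputs are moderate functions of $s \in \{0,\dots,N_0-1\}$, where $N_0 \leq K^{2\ell+1}$, and we regard them as a layer too.
A \emph{feature} of a layer is a linear combination of its outputs with moderate coefficients.
A set $S$ of values of $s$ is \emph{selectable} if some feature $\psi$ is at least $1$ on $S$ and at most $-1$ off $S$.
In that case, for any feature $f$ and $\Lambda = \max|f|$,
\begin{equation} \label{eq:gate}
  f \cdot \one_S = \relu(\Lambda\psi + f) - \relu(\Lambda\psi) .
\end{equation}
So two gates with moderate weights make $f \cdot \one_S$ a feature of the next layer.
All of our gates are of this form.

\begin{definition}
  Let $N = \Delta M \leq N_0$, with $M$ a positive integer and $\Delta$ admissible.
  Call $j = \floor{[s]_N/M}$ the \emph{sweep number}, so that $[s]_N = jM + [s]_M$.
  A layer is \emph{$(N,M)$-ready} if
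  \begin{itemize}
    \item[(R1)] the powers $[s]_N^k$, for $0 \leq k \leq D$, are features, and
    \item[(R2)] the set $\{s : [s]_M \geq t(j)\}$ is selectable for every $t \colon \{0,\dots,\Delta-1\} \to \Z$.
  \end{itemize}
  A \emph{band} is a set $\{s : t_1(j) \leq [s]_M < t_2(j)\}$, where $t_1 \leq t_2$ are integer-valued.
\end{definition}

By \eqref{eq:gate}, restricting a feature of a ready layer to a band costs four gates.
Note also that (R2) follows from (R1) if the indicator of each value of $j$ is a feature: clip $t$ to $[0,M]$ and take $\psi = 2([s]_N - jM - t(j)) + 1$.

\begin{lemma} \label{lem:oscillate}
  Suppose a layer is $(N,M)$-ready and $w = M/K$ is an integer.
  With $16K$ gates, the next layer has a feature $g$ such that $|g - P([s]_w/w)| \leq K^{-2}$.
\end{lemma}

\begin{proof}
  For $0 \leq \beta < K/2^{\Delta-1}$, $\omega \in \{0,1\}^\Delta$ and $c \in \{0,1\}$, the set
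  \begin{equation*}
    S_{\beta,\omega}^c = \bigl\{ s : \omega_j = c \text{ and } \floor{[s]_M/w} = \beta 2^{\Delta-1} + a_j(\omega) \bigr\}
  \end{equation*}
  is a band; here $j$ is the sweep number of $s$.
  With $q_\omega$ from Lemma~\ref{lem:cube}, let
  \begin{equation} \label{eq:g}
    g = \sum_{\beta,\omega} q_\omega\bigl( [s]_N/w - \beta 2^{\Delta-1} \bigr) \bigl( \one_{S_{\beta,\omega}^1} - \one_{S_{\beta,\omega}^0} \bigr) .
  \end{equation}
  There are $2K$ pairs $(\beta,\omega)$, and each costs eight gates.
  A given $s$ lies in exactly two of the bands.
  They have the same $\beta$, and their vertices $\omega,\omega'$ are the ends of an edge in direction $j$, say with $\omega_j=1$.
  So $g(s)$ is the value of $q_\omega - q_{\omega'}$ at $jK + a_j(\omega) + [s]_w/w$, and Lemma~\ref{lem:cube} applies.
\end{proof}

This is all that one hidden layer requires.
In the next two lemmas, assume $K \geq 2^{4\nu D^2}$, so that $D^2$ and $\nu D^2$ are admissible and divide $K$.

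\begin{lemma} \label{lem:refine}
  Suppose a layer is $(N,M)$-ready and $M' = M/K$ is an integer.
  With $O(K)$ gates, the next layer is $(D^2M',M')$-ready and has $[s]_{M'}$ as a feature.
\end{lemma}

\begin{proof}
  Let $N' = D^2 M'$.
  The new sweep number $j'$ is $\floor{[s]_M/M'}$ modulo $D^2$.
  Its indicators are therefore obtained by restricting the constant $1$ to $K$ bands.
  Since $[s]_{M'} = [s]_{N'} - j'M'$, it remains to prove (R1).

  Write $r = [s]_N$, $\phi = \floor{[s]_M/N'}$ and $i_* = K/D^2$.
  Then $[s]_{N'} = r - N'(\phi + i_* j)$.
  For $k \leq D$, the expression $(r - N'(\phi + ij))^k$ is a polynomial of degree at most $D$ in $i$.
  Lagrange interpolation gives
  \begin{equation*}
    [s]_{N'}^k = \sum_{i=0}^D \lambda_i \sum_{0 \leq b < i_* + D\Delta} (r - N'b)^k \, \one\{\phi + ij = b\} ,
    \qquad
    \lambda_i = \prod_{\substack{0 \leq i' \leq D \\ i' \neq i}} \frac{i_* - i'}{i - i'} .
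  \end{equation*}
  Each set $\{\phi + ij = b\}$ is a band.
  So all of these powers are combinations, with moderate coefficients, of the restrictions of $1,r,\dots,r^D$ to these bands.
  The number of such restrictions is $(D+1)^2 (K/D^2 + D\Delta) = O(K)$.
\end{proof}

Three uses of Lemma~\ref{lem:refine} divide $M$ by $K^3$.
The oscillations of $g$ give an extra factor $\nu$.
They match a cosine only to within $4^{-\nu}$, far more coarsely than the resolution $1/K$ of the next layer, but the discrepancy is cheap to correct.

\begin{lemma} \label{lem:three}
  Suppose a layer is $(N,M)$-ready and $M' = M/(\nu K^3)$ is an integer.
  Then one can add three layers of $O(K)$ gates so that the last is $(\nu D^2 M', M')$-ready.
\end{lemma}

\begin{proof}
  Put $w = M/K$, $v = [s]_w/w$ and $N' = \nu D^2 M' = D^2M/K^3$.
  Apply Lemma~\ref{lem:refine} in each of the three layers.
  Then the first is $(D^2w,w)$-ready, and the third satisfies (R1) for $N'$.
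  We add gates so that the indicator of each value of $\floor{[s]_{N'}/M'}$ is a feature of the third layer, which gives (R2).

  \emph{First layer.}
  Add the feature $g$ of Lemma~\ref{lem:oscillate}.

  \emph{Second layer.}
  Let $\alpha(c) = (K/\pi)\arccos c$, with $c$ clipped to $[-1,1]$.
  Then
  \begin{equation} \label{eq:holder}
    |\alpha(c) - \alpha(c')| \leq K \sqrt{|c-c'|} .
  \end{equation}
  For $1 \leq i \leq K$, the open interval between $\cos(\pi i/K)$ and $\cos(\pi(i-1)/K)$ has length at least $2/K^2$.
  Since $g$ takes at most $N_0$ values, this interval contains a point $c_i$ at distance at least $1/(K^2(N_0+1))$ from all of them.
  So $\{g < c_i\}$ is selectable, and $J = \sum_{i=1}^K \one\{g < c_i\}$ is an integer-valued feature of the second layer.
  As $i-1 < \alpha(c_i) < i$, we have $|J - \alpha(g)| \leq 1$.
  By \eqref{eq:holder},
  \begin{equation} \label{eq:J}
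    |J - \alpha(P(v))| \leq 2 .
  \end{equation}

  Next define
  \begin{equation*}
    \chi = (-1)^{\floor{\nu v}} , \qquad \rho = \nu K v - \chi \, \alpha(P(v)) .
  \end{equation*}
  If $P(v)$ were $\cos(\pi\nu v)$, then $\rho$ would be constant on each interval $[i/\nu,(i+1)/\nu)$.
  By \eqref{eq:P} and \eqref{eq:holder}, it stays within $2^{-\nu}K$ of that constant.
  Inside these intervals $\rho$ is differentiable, and $\rho' = 0$ implies $(P')^2 = \pi^2\nu^2(1-P^2)$.
  The two sides have different degrees, so this equation has at most $2\mu$ roots.
  Thus $[0,1)$ splits into at most $\nu + 2\mu$ intervals on which $\chi$ is constant and $\rho$ is monotone.
  It therefore splits into at most
  \begin{equation*}
    (\nu + 2\mu)(2^{1-\nu}K + 2) = O(K)
  \end{equation*}
  intervals on which $\chi$ and $\floor{\rho}$ are both constant.
  An interval of values of $v$ is a band for the first layer.
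  So $O(K)$ gates make $\chi$ and $\floor{\rho}$ features of the second layer.
  Two more gates copy $[s]_w$.

  Let $w' = w/(\nu K) = KM'$.
  The second layer now has the integer-valued features
  \begin{equation*}
    R_\pm = [s]_w - w' \bigl( \pm J + \floor{\rho} \bigr) .
  \end{equation*}
  Let $R$ equal $R_+$ where $\chi = 1$, and $R_-$ where $\chi = -1$.
  Then $R \equiv s \pmod{w'}$, and by \eqref{eq:J},
  \begin{equation*}
    R/w' = \chi \bigl( \alpha(P(v)) - J \bigr) + \rho - \floor{\rho} \in [-2,3) .
  \end{equation*}

  \emph{Third layer.}
  For each sign and each integer $b \in [-2K,3K]$, the set $\{\chi = \pm1, \ R_\pm \geq bM'\}$ is selected by $2(R_\pm - bM') + 1 - \Lambda(1 \mp \chi)$, for a large enough moderate $\Lambda$.
  Sums and differences of the indicators of these $O(K)$ sets give the indicator of each value of $\floor{R/M'}$.
  Finally, $N'$ divides $w'$, so $\floor{[s]_{N'}/M'}$ is $\floor{R/M'}$ modulo $\nu D^2$.
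\end{proof}

\begin{lemma} \label{lem:finish}
  Let $1 \leq k \leq \ell$, and assume $K \geq 2^{4\nu D^2}$ if $k \geq 2$.
  Suppose a layer is $(N,M)$-ready with $M = K^k \nu^{\ceil{k/3}}$.
  Then $k$ further layers of $O(K)$ gates produce a feature within $1/2$ of $(-1)^s$.
\end{lemma}

\begin{proof}
  Write $k = 3a + b + 1$ with $b \in \{0,1,2\}$, so that $\ceil{k/3} = a+1$.
  Apply Lemma~\ref{lem:three} $a$ times and Lemma~\ref{lem:refine} $b$ times.
  This reduces $M$ to $\nu K$.
  Then apply Lemma~\ref{lem:oscillate} with $w = \nu$.
  By \eqref{eq:P}, the result is within $K^{-2} + 4^{-\nu} \leq 1/2$ of $\cos(\pi[s]_\nu)$, which is $(-1)^s$ because $\nu$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heads}]
  Let $C_0K$ bound the number of gates per layer in Lemma~\ref{lem:finish}.
  Take the largest powers of two $\nu$ and $K$ with $D = 4096\nu^2 \leq h$ and $C_0K \leq m$.
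  For $C$ large, the hypotheses give $\nu \geq 2$ and $K \geq 2^{2D}$, and also $K \geq 2^{4\nu D^2}$ if $\ell \geq 2$.
  Set
  \begin{equation*}
    M_0 = K^\ell \nu^{\ceil{\ell/3}} , \qquad N_0 = (D/2) M_0 .
  \end{equation*}
  Since $D \geq h/4$, $\nu \geq \sqrt{h}/128$ and $K \geq m/(2C_0)$, we have $n < N_0$ for $C$ large.

  Let the inputs of the network be $(s/N_0)^k$ for $0 \leq k \leq D$.
  They form an $(N_0,M_0)$-ready layer.
  Indeed, a set in (R2) is a union of at most $D/2$ disjoint integer intervals $[a,b]$, and it is selected by $-\prod_{[a,b]} (2s-2a+1)(2s-2b-1)$.
  By Lemma~\ref{lem:finish} and a change of sign, a network of width $m$ and depth $\ell$ is positive for odd $s$ and negative for even $s$.

  By Lemma~\ref{lem:heads}, $h$ heads supply these inputs divided by $Z(s) \in [1,3]$, and the resulting vector lies in $[0,1]^{D+1}$.
  The network has no biases, so this only divides its output by $Z(s)$.
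  For the same reason, we can normalize it by scaling each layer, without changing the sign of the output.
\end{proof}

For position-independent heads, the exponent of $h$ has the right order of growth in $\ell$.
This follows by counting polynomial pieces, as in \citet{telgarsky2016}.

\begin{proposition} \label{prop:converse}
  If an $(h,m,\ell)$-transformer with position-independent heads computes parity on $n$ bits with positive margin, then $n \leq (h+1)(hm+1)^\ell$.
\end{proposition}

\begin{proof}
  Fix $x_n = 0$.
  Every affine function of the sum of the heads has the form $f(s)/Z(s)$, where $\deg f \leq h$ and $Z$ is a fixed polynomial of degree at most $h$ that is positive on $[0,n-1]$.
  If the outputs of one layer have this form on an interval, then the outputs of the next have it on each of at most $hm+1$ subintervals.
  So $T - \tau$ has this form on each of at most $(hm+1)^\ell$ intervals covering $[0,n-1]$.
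  Its sign alternates on the integers, so each interval contains at most $h+1$ of them.
\end{proof}

\begin{remark}
  For $m \geq 2^{Ch}$, the case $\ell = 1$ gives a linear combination of $O(m)$ functions $|q|$, with $\deg q \leq h$, that has $\Omega(mh^{3/2})$ sign changes.
  The same is true with $\sqrt{q^2+\delta}$ in place of $|q|$, for small $\delta>0$.
  So the sums of radicals studied by \citet{bklnz2026} can have many more real zeros than parameters.
\end{remark}

\section{Polynomial margin}
\label{sec:margin}

The margin guaranteed by Section~\ref{sec:construction} is $m^{-O_\ell(h)}$, which is superpolynomially small in $n$ when $h$ grows.
To reach a prescribed margin, we keep the network small and spend additional heads on making its inputs periodic in $s$.

\begin{theorem} \label{thm:margin}
  For every $\ell \geq 1$ there is $c_\ell > 0$ with the following property.
  Whenever $1/n \leq \gamma \leq c_\ell$, there are $h$ and $m$ with
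  \begin{equation*}
    h m^\ell \ln(1/\gamma)^{\ell/28} \leq n/c_\ell
  \end{equation*}
  such that an $(h,m,\ell)$-transformer with position-independent heads computes parity on $n$ bits with margin $\gamma$.
\end{theorem}

\begin{proof}
  The parameter $\nu$ is chosen at the end.
  Put
  \begin{equation*}
    K = 2^{4\nu D^2} , \quad \kappa = \max\{1, \ceil{(\ell-1)/3}\} \geq \ell/4 , \quad M_0 = K^\ell \nu^\kappa , \quad N_0 = (D/2)M_0 .
  \end{equation*}
  We first build a network on the inputs
  \begin{equation} \label{eq:trig}
    \tfrac12 \cos(2\pi ks/N_0) , \quad \tfrac12 \sin(2\pi ks/N_0) \qquad (0 \leq k \leq D') ,
  \end{equation}
  where $D \leq D' = O_\ell(D)$.
  It will have width $O(K)$, depth $\ell$, moderate weights and no biases, and its output will be within $3/4$ of $(-1)^s$ for $0 \leq s < N_0$.
  Since $N_0$ is even, the same then holds for every integer $s$.

  The inputs \eqref{eq:trig} satisfy (R2) for $(N_0,M_0)$.
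  Indeed, for integers $0 \leq a \leq b < N_0$, the function
  \begin{equation*}
    f_{a,b}(s) = N_0^2 \sin\frac{\pi(s-a+1/2)}{N_0} \sin\frac{\pi(s-b-1/2)}{N_0}
  \end{equation*}
  is a trigonometric polynomial of degree one and period $N_0$.
  It is at most $-1$ at the integers in $[a,b]$, and at least $1$ at the other integers in $[0,N_0)$.
  So $-\prod f_{a,b}$ selects any union of at most $D/2$ disjoint intervals.

  \emph{Depth one.}
  Take $D' = D$, $\Delta = D/2$ and $w = \nu$.
  Define $g$ by \eqref{eq:g}, using the trigonometric polynomials of Lemma~\ref{lem:cube}.
  As functions of $s$ they have period $w\Delta K = N_0$, so they are features of \eqref{eq:trig}.
  The proof of Lemma~\ref{lem:oscillate} shows that $g$ takes $16K$ gates and is within $1/4 + 4^{-\nu}$ of $(-1)^s$.

  \emph{Depth at least two.}
  Let $M_1 = M_0/K$ and $N_1 = D^2M_1 = 2DN_0/K$.
  The powers $[s]_{N_1}^k$ for $k \leq D$, together with the indicators of the values of $\floor{[s]_{N_1}/M_1}$, form an $(N_1,M_1)$-ready layer.
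  By Lemma~\ref{lem:finish}, a network of depth $\ell-1$ on these functions has output within $1/2$ of $(-1)^s$.
  Fix this network.
  Its Lipschitz constant is moderate, so for some $C_1 = O_\ell(1)$, errors of $K^{-C_1D}$ in its inputs change its output by at most $1/4$.
  It remains to compute those inputs to this accuracy from \eqref{eq:trig} in one layer.

  The indicators are computed exactly from $K$ bands, as in Lemma~\ref{lem:refine}.
  For the powers, split $[0,N_0)$ into $K/(2D)$ intervals $[a,a+N_1)$.
  On such an interval,
  \begin{equation*}
    [s]_{N_1} = \frac{N_0}{2\pi} \arcsin \zeta , \qquad \text{where} \quad 0 \leq \zeta = \sin\frac{2\pi(s-a)}{N_0} \leq \frac{4\pi D}{K} \leq K^{-1/2} .
  \end{equation*}
  The power series of $(\arcsin\zeta)^k$ has nonnegative coefficients with sum $(\pi/2)^k$.
  Truncating it after degree $D'$ gives a feature of \eqref{eq:trig} that is within $N_0^D K^{-D'/2}$ of $[s]_{N_1}^k$ on the interval.
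  This error is at most $K^{-C_1D}$ for a suitable $D' = O_\ell(D)$.
  We use \eqref{eq:gate} once for each interval and each $k \leq D$, which takes $O(K)$ gates.

  \emph{The heads.}
  In both cases the whole network has a moderate Lipschitz constant.
  So for some $\eta \leq 1/2$ with $1/\eta$ moderate, errors of $\eta$ in \eqref{eq:trig} change the output by at most $1/8$.
  Let $h = \ceil{40D'n/N_0}$, and replace each function in \eqref{eq:trig} by its Taylor polynomial of degree $h$ in $s$.
  On $[0,n]$ the error is at most
  \begin{equation*}
    \Bigl( \frac{2\pi e D' n}{N_0 h} \Bigr)^h \leq 2^{-h} ,
  \end{equation*}
  which is at most $\eta$ provided that $n \geq N_0/\eta$.
  These polynomials then lie in $[-1,1]$, and $h$ heads supply them divided by $Z(s) \in [1,3]$, by Lemma~\ref{lem:heads}.
  After a change of sign, the output is at least $1/24$ for odd $s$ and at most $-1/24$ for even $s$.
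  Normalizing the network divides it by a moderate number.

  \emph{The parameters.}
  A moderate number is at most $\exp(O_\ell(\nu^7))$, since $D\log_2 K = 4\nu D^3 = O(\nu^7)$.
  So there is $C_2 = O_\ell(1)$ such that, whenever $\ln n \geq C_2\nu^7$, the construction is valid, has margin at least $\exp(-C_2\nu^7)$, and satisfies
  \begin{equation*}
    hm^\ell = O_\ell\bigl( DK^\ell n/N_0 \bigr) = O_\ell\bigl( n/\nu^{\ell/4} \bigr) .
  \end{equation*}
  Let $\nu$ be the largest power of two with $C_2\nu^7 \leq \ln(1/\gamma)$.
  Then $\nu \geq 2$ if $c_\ell$ is small enough, and $\ln n \geq C_2\nu^7$ because $\gamma \geq 1/n$.
  As $\nu = \Omega_\ell(\ln(1/\gamma)^{1/7})$, the theorem follows.
\end{proof}

Taking $\gamma = 1/n$ in Theorem~\ref{thm:margin} and in \eqref{eq:hsu} shows that Corollary~1 of \citet{hsu2026} is tight up to the constant in its exponent.

\begin{corollary}
  Fix $\ell \geq 1$.
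  Among $(h,m,\ell)$-transformers that compute parity on $n$ bits with margin $1/n$, the least value of $hm^\ell$ is $\Omega_\ell(n/(\ln n)^{2\ell})$ and $O_\ell(n/(\ln n)^{\ell/28})$.
  For large $n$ it is therefore
  \begin{equation*}
    \frac{n}{(\log n)^{\Theta(\ell)}} .
  \end{equation*}
\end{corollary}

\citet[Theorem~1.2]{telgarsky2017} showed that the degree of a rational approximation to a ReLU network may need to be exponential in the depth, at constant accuracy.
The next corollary shows that the cost of higher accuracy also compounds with depth.

\begin{corollary}
  For every $\ell \geq 1$ and all small enough $\varepsilon > 0$, there are $m$, $d$ and a normalized ReLU network $u \colon [-1,1]^d \to \R$ of width $m$ and depth $\ell$ such that every rational function uniformly within $\varepsilon$ of $u$ has degree $\Omega_\ell(m^\ell \ln(1/\varepsilon)^{\ell/28})$.
\end{corollary}

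\begin{proof}
  Let $u$ be the network from Theorem~\ref{thm:margin} with $\gamma = 2\varepsilon$ and $n = \ceil{1/\gamma}$; its threshold is $\tau = 0$.
  If $u$ is replaced by an $\varepsilon$-approximation of degree $p$, the sign of the output still gives parity.
  Theorem~1 of \citet{hsu2026} then gives $p \geq n/(4h) \geq (c_\ell/4) \, m^\ell \ln(1/\gamma)^{\ell/28}$.
\end{proof}

\begin{remark}
  The constants in the exponents remain open.
  The correct power of the logarithm in \eqref{eq:hsu} lies between $\ell/28$ and $2\ell$.
  For one hidden layer, $h$ position-independent heads and large $n$, the least width lies between $\Omega(n/h^2)$ and $O(n/h^{3/2})$.
  The constructions use large value embeddings, which the model permits because it bounds only the sum of the heads.
\end{remark}

\section*{AI usage}

The results and text of this note were produced by Claude, an AI system.

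\begin{thebibliography}{9}

\bibitem[Babai et~al.(2003)]{bgkl2003}
L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam.
Communication complexity of simultaneous messages.
\emph{SIAM Journal on Computing}, 33(1):137--166, 2003.

\bibitem[Binyamini et~al.(2026)]{bklnz2026}
G.~Binyamini, A.~Kiro, A.~Logunov, D.~Novikov, and D.~Zakharov.
Estimating the number of real zeros of linear combinations of radicals of polynomials.
arXiv:2609.02871, 2026.

\bibitem[Hsu(2026)]{hsu2026}
D.~Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171, 2026.

\bibitem[Hsu and Xu(2026)]{hsuxu2026}
D.~Hsu and M.~Xu.
Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.

\bibitem[Kozachinskiy et~al.(2026)]{ksw2026}
A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\k{e}ga.
Parity, sensitivity, and transformers.
arXiv:2602.05896, 2026.

\bibitem[Rajaraman et~al.(2026)]{rst2026}
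R.~Rajaraman, R.~Sundaram, and A.~Tesfaye.
The head complexity of Boolean functions in single-layer attention.
arXiv:2609.04046, 2026.

\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{Conference on Learning Theory}, 2016.

\bibitem[Telgarsky(2017)]{telgarsky2017}
M.~Telgarsky.
Neural networks and rational functions.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Viswanathan et~al.(2026)]{vdrs2026}
K.~Viswanathan, P.~Dimitrov, S.~Rocca, and S.~Sirikonda.
Formally verified autoresearch for analyzing the expressivity of multi-head attention.
arXiv:2610.25341, 2026.

\end{thebibliography}

\end{document}
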